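\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\eb}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\Ker}{\mathrm{Ker}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Exponential Consensus over Dynamic Network Topology: A Short Proof of the Synchronization Index Criterion, with a Correction at Index One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma, Qin, Anderson, and Wang stated that identical linear agents with a Riccati feedback reach global uniform exponential consensus if a synchronization index is at least one. Their network is undirected and jointly connected, with bounded weights that satisfy a precompactness condition. We give a short proof, valid for all bounded measurable weights, when the index exceeds one. The same proof applies at index one if the kernel of the Riccati weight $Q$ lies in that of the feedback matrix, for instance if $Q>0$. It uses one energy identity and the variation-of-constants formula, and it gives an explicit rate. In the remaining case, at index one, the statement is false in general. A separate argument shows that, vacuous cases aside, it holds exactly for the designs in which half of the optimal linear-quadratic gain stabilizes a single agent. For agents without stable modes, we also derive the necessity of controllability and of joint connectivity from a single inequality.
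\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{gents} that exchange information over a changing network can agree even if the network is never connected. When the agents are unstable, they drift apart while their links are absent, and the coupling has to make up for the drift. A criterion for exponential consensus must therefore weigh the agent dynamics against the network.

For integrators on undirected networks, Anderson, Shi, and Trumpf \cite{AST} used observability theory to show that joint $(\delta,T)$-connectivity is equivalent to exponential consensus. Marginally stable agents on switching networks were treated in \cite{SuHuang}, and neutrally stable agents on continuously varying networks in \cite{MQYW}. Unstable agents are allowed in \cite{WZF} and, for leader-following consensus, in the recent work \cite{CLH}. Both of these assume a piecewise constant network with a dwell time, and both bound the degree of instability.

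Ma, Qin, Anderson, and Wang \cite{MQAW} replaced the dwell time by a precompactness condition. Their main result \cite[Thm.~4]{MQAW} asserts exponential consensus whenever a \emph{synchronization index} $\kappa_2/\kappa_1$ is at least one.\footnote{Statements and numbering refer to the arXiv version of \cite{MQAW}.} Its proof has four parts and rests on five lemmas. It passes to limits of network topologies, and it uses the continuous dependence of the transition matrix on the topology and the zero sets of analytic functions. We know of no other proof.

The contributions of this paper are as follows. Throughout, the network is undirected with bounded measurable weights, $Q$ is the weight in the Riccati equation, and $K$ is the feedback matrix.
\begin{enumerate}
\item We prove the criterion in a few lines when $\kappa_2>\kappa_1$, and when $\kappa_2=\kappa_1$ and $\Ker(Q)\subset\Ker(K)$ (Theorem~\ref{thm:main}, proved in Section~\ref{sec:mainproof}). The proof has no auxiliary lemma and no limiting argument. It does not use precompactness, and it gives an explicit rate, which \cite{MQAW} does not.
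\item We show that the criterion, as printed, is false for some singular $Q$ when $\kappa_2=\kappa_1$ (Example~\ref{ex:counter}). We prove it at index one for every design for which it is true (Theorem~\ref{thm:critical}).
\item For agents without stable modes, we give short proofs, again without precompactness, of the accompanying results of \cite{MQAW}. These are the two necessary conditions (Theorem~\ref{thm:nec}) and the positivity of the index under joint connectivity (Proposition~\ref{prop:pos}).
\end{enumerate}

Most of the tools are known. The energy identity is the one in Part~IV of the proof in \cite{MQAW}. Requiring a Lyapunov function to decrease only over time windows is standard \cite{AP}. Our comparison of the coupled and free motions is the classical invariance of uniform observability under output injection \cite{AM,And77}, which underlies \cite{AST,MQYW}. The simplification comes from applying this comparison to the outputs $Q^{1/2}\eb_i$ and $K\eb_i$ at the \emph{nodes}, instead of to signals on the edges. The Gramian to be bounded below then belongs to one uncoupled agent and does not involve the network. The weak-$*$ limit in Lemma~\ref{lem:skew} follows Chaillet \emph{et al.} \cite{CCLS}, and inequality \eqref{eq:edge} is a variant of their Lemma~10. The necessity proof combines the left eigenvector and the graph cut that \cite{MQAW} uses in two separate arguments.

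Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} contains the proofs, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\smallskip
\textit{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, $v^H$ is the conjugate transpose, and $\sigma(\cdot)$ is the spectrum. We write $\bar X=I_N\otimes X$ and $[X,Y]=XY-YX$. For a fixed window length $T>0$,
\[
\|f\|_t=\Big(\int_t^{t+T}\|f(\tau)\|^2\dd\tau\Big)^{1/2}.
\]
We use two textbook facts. First, $(A,C)$ is observable if and only if no eigenvector of $A$ lies in $\Ker(C)$, and if and only if $\int_0^Te^{A^\top s}C^\top Ce^{As}\dd s>0$; controllability is the dual notion. Second, Young's inequality states that $\|g*h\|_{L^2}\le\|g\|_{L^1}\|h\|_{L^2}$.

\smallskip
\textit{Graph Basics}: The graph $\mathcal G(t)$ has nodes $1,\dots,N$, where $N\ge2$, and weights $w_{ij}(t)=w_{ji}(t)\ge0$. Its Laplacian $L(t)$ is the symmetric matrix with $p^\top L(t)p=\sum_{i<j}w_{ij}(t)(p_i-p_j)^2$. We put $\hat L(t)=L(t)+\frac1N\one\one^\top$.

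\section{Problem of Interest and Preliminary Observations}\label{sec:problem}

\subsection{System Model}

The agents obey
\begin{equation}\label{eq:sys}
\dot x_i=Ax_i+BK\sum_{j=1}^Nw_{ij}(t)(x_j-x_i),
\end{equation}
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $K\in\mathbb R^{m\times n}$. The stacked errors $\eb_i=x_i-\frac1N\sum_jx_j$ satisfy
\begin{equation}\label{eq:err}
\dot\eb=\big(\bar A-\hat L(t)\otimes BK\big)\eb .
\end{equation}
As in \cite{MQAW}, we consider \eqref{eq:err} on all of $\mathbb R^{nN}$. Its transition matrix is denoted by $\Phi(t,s)$.

\begin{definition}\label{def:guec}
System \eqref{eq:sys} achieves \emph{global uniform exponential consensus} (GUEC) if $\|\Phi(t,s)\|\le\gamma_1e^{-\gamma_2(t-s)}$ for some $\gamma_1,\gamma_2>0$ and all $t\ge s\ge0$.
\end{definition}

\subsection{Assumptions and Definitions}

\begin{assumption}\label{as:w}
The weights are measurable, and $0\le w_{ij}(t)\le w^*$ for some constant $w^*$.
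\end{assumption}

Under this assumption $\ell=\sup_t\|\hat L(t)\|$ is finite. With $\beta=\|A\|+\ell\|BK\|$, we have
\begin{equation}\label{eq:growth}
\|\Phi(t,s)\|\le e^{\beta|t-s|}.
\end{equation}

\begin{assumption}\label{as:design}
$K=B^\top P$, where $P>0$ solves
\begin{equation}\label{eq:are}
A^\top P+PA-\kappa_1K^\top K+Q=0
\end{equation}
with $\kappa_1>0$ and $Q\ge0$. The pair $(A,C)$ is observable, where $C=Q^{1/2}$.
\end{assumption}

We call $(A,B,Q,\kappa_1)$ the \emph{design}. Keeping the subscripts of \cite{MQAW}, let
\begin{align*}
F_2(t)&=\int_t^{t+T}\Phi^\top(\tau,t)\big(\hat L(\tau)\otimes K^\top K\big)\Phi(\tau,t)\dd\tau,\\
F_4(t)&=\int_t^{t+T}\Phi^\top(\tau,t)\big(I_N\otimes K^\top K\big)\Phi(\tau,t)\dd\tau .
\end{align*}
If $\kappa_2>0$ satisfies
\begin{equation}\label{eq:index}
2F_2(t)\ge\kappa_2F_4(t)\qquad\text{for all }t\ge0,
\end{equation}
then $\kappa_2/\kappa_1$ is called a \emph{synchronization index}.

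\begin{definition}[\cite{AST}]
$\mathcal G(t)$ is \emph{jointly $(\delta,T)$-connected}, where $\delta>0$, if for every $t\ge0$ the pairs $\{i,j\}$ with $\int_t^{t+T}w_{ij}\ge\delta$ connect all the nodes.
\end{definition}

\subsection{Problem of Interest}

The statement \cite[Thm.~4]{MQAW} is that GUEC follows from Assumptions~\ref{as:w} and \ref{as:design}, condition \eqref{eq:index} with $\kappa_2\ge\kappa_1$, and four further hypotheses:
\begin{itemize}
\item[(a)] $\sigma(A)$ lies in the closed right half-plane;
\item[(b)] $(A,B)$ is controllable;
\item[(c)] $\mathcal G(t)$ is jointly $(\delta,T)$-connected;
\item[(d)] the set $\{\hat L(r+\cdot):r\ge0\}$ is precompact in $L^1(0,T)$.
\end{itemize}
Hypothesis (b) guarantees that $P$ exists. Once $P$ is given, our sufficiency proofs use none of (a)--(d).

\section{Necessary and Sufficient Conditions for Exponential Consensus}\label{sec:results}

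\subsection{Necessary Conditions}

The following result contains \cite[Thms.~2 and 3]{MQAW}. It requires neither (d) nor a special form of $K$.

\begin{theorem}\label{thm:nec}
Let Assumption~\ref{as:w} and (a) hold, and let $K$ be arbitrary. If GUEC is achieved, then $(A,B)$ is controllable and $\mathcal G(t)$ is jointly $(\delta,T_0)$-connected for some $\delta,T_0>0$.
\end{theorem}

\subsection{Sufficient Conditions}

Under Assumptions~\ref{as:w} and \ref{as:design}, fix $\mu>0$ and $b$ such that
\begin{equation}\label{eq:const}
\int_0^Te^{A^\top s}Qe^{As}\dd s\ge\mu P,\quad
b=\ell\int_0^T\|Ce^{As}B\|\dd s .
\end{equation}
Such a $\mu$ exists because $(A,C)$ is observable.

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{as:w} and \ref{as:design} hold, and let \eqref{eq:index} hold with $\kappa_2\ge\kappa_1$. Then GUEC is achieved with rate $\gamma_2=\theta/(2T)$ in each of the following cases:
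\begin{itemize}
\item[(i)] $\kappa_2>\kappa_1$, with $\theta=\mu\big(1+\frac{b^2}{\kappa_2-\kappa_1}\big)^{-1}$;
\item[(ii)] $K^\top K\le q^2Q$ for some $q>0$, with $\theta=\mu(1+bq)^{-2}$.
\end{itemize}
\end{theorem}

\begin{remark}
Condition (ii) is equivalent to $\Ker(Q)\subset\Ker(K)$. It covers both choices of $Q$ made in \cite{MQAW}, namely $Q=I_n$ in the design algorithm and $Q=\kappa_1K^\top K$ for neutrally stable agents.
\end{remark}

Only the case $\kappa_2=\kappa_1$ with $\Ker(Q)\not\subset\Ker(K)$ remains. There the statement of \cite{MQAW} needs an additional hypothesis, which the next theorem identifies.

\begin{theorem}[Index one]\label{thm:critical}
Let Assumption~\ref{as:design} hold, and put $A_0=A-\frac{\kappa_1}2BK$.
\begin{itemize}
\item[(i)] If $A_0$ is Hurwitz, then GUEC is achieved on every network that satisfies Assumption~\ref{as:w} and \eqref{eq:index} with $\kappa_2=\kappa_1$.
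\item[(ii)] If $A_0$ is not Hurwitz and $\kappa_1\le2$, then the complete graph with constant weights $\kappa_1/(2N)$ satisfies (c), (d), and \eqref{eq:index} with $\kappa_2=\kappa_1$, but GUEC fails.
\end{itemize}
\end{theorem}

\begin{remark}
The bound $\kappa_1\le2$ excludes only vacuous cases of \cite[Thm.~4]{MQAW}. Indeed, the quadratic forms $F_2(t)$ and $F_4(t)$ agree at $\one\otimes\xi$, and they are positive there if $K\xi\ne0$. Since (b) gives $K\ne0$, condition \eqref{eq:index} forces $\kappa_2\le2$. Theorems~\ref{thm:main} and \ref{thm:critical} therefore prove \cite[Thm.~4]{MQAW} for every design and every $\kappa_2$ for which it is true.
\end{remark}

\begin{remark}
The optimal gain associated with \eqref{eq:are} is $\kappa_1K$. Thus $A_0$ sits at the endpoint of the classical gain margin $(\frac12,\infty)$ of the linear-quadratic regulator \cite{SA}. See \cite{Tuna} for this design on fixed networks.
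\end{remark}

Parts I--III of the proof in \cite{MQAW} are devoted to showing that some $\kappa_2>0$ exists. Theorems~\ref{thm:main} and \ref{thm:critical} do not need this fact, since \eqref{eq:index} is a hypothesis there, as it is in \cite[Thm.~4]{MQAW}. We include it to show that it too holds without (d).

\begin{proposition}\label{prop:pos}
Under Assumptions~\ref{as:w} and \ref{as:design}, (a), and (c), condition \eqref{eq:index} holds for some $\kappa_2>0$.
\end{proposition}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{\textsc{Proof of Theorem \ref{thm:nec}}}

Choose $T_0>0$ with $\gamma_1e^{-\gamma_2T_0}\le\frac12$. Let $v^HA=\lambda v^H$ with $\|v\|=1$. Let $\mathcal S$ be a nonempty proper set of nodes with indicator vector $\chi$, and put
\[
p=\chi-\tfrac{|\mathcal S|}N\one,\qquad
w_{\mathcal S}=\sum_{i\in\mathcal S,\,j\notin\mathcal S}w_{ij}.
\]
Then $\|p\|^2\ge\frac12$ and $\|\hat Lp\|=\|L\chi\|\le\sqrt2\,w_{\mathcal S}$. Set $u=(p\otimes v)/\|p\|$ and $y(\tau)=e^{-\lambda(\tau-t)}u^H\Phi(\tau,t)u$ for $\tau\ge t$, so that
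\[
\dot y(\tau)=-e^{-\lambda(\tau-t)}u^H\big(\hat L(\tau)\otimes BK\big)\Phi(\tau,t)u .
\]
Since $\Re\lambda\ge0$, we have $y(t)=1$, $|y(t+T_0)|\le\frac12$, and $|\dot y|\le2\gamma_1\|v^HBK\|w_{\mathcal S}$. Hence
\[
4\gamma_1\|v^HBK\|\int_t^{t+T_0}w_{\mathcal S}(\tau)\dd\tau\ge1 .
\]
In particular $v^HB\ne0$ for every left eigenvector, so $(A,B)$ is controllable. Moreover, $w_{\mathcal S}$ has at most $N^2/4$ terms. Every cut is therefore crossed by a pair with $\int_t^{t+T_0}w_{ij}\ge\delta:=1/(N^2\gamma_1\|BK\|)$, which is joint $(\delta,T_0)$-connectivity. \hfill$\blacksquare$

\subsection{\textsc{Proof of Theorem \ref{thm:main}}}\label{sec:mainproof}

Let $\eb$ solve \eqref{eq:err}, and let $V=\eb^\top\bar P\eb$. By \eqref{eq:are},
\[
-\dot V=\|\bar C\eb\|^2+2\eb^\top(\hat L\otimes K^\top K)\eb-\kappa_1\|\bar K\eb\|^2 .
\]
Integrating over $[t,t+T]$ and using \eqref{eq:index} gives
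\begin{equation}\label{eq:energy}
V(t)-V(t+T)\ge\|\bar C\eb\|_t^2+(\kappa_2-\kappa_1)\|\bar K\eb\|_t^2 .
\end{equation}
Variation of constants in \eqref{eq:err} gives
\begin{multline}\label{eq:voc}
e^{\bar A(\tau-t)}\eb(t)=\eb(\tau)\\
+\int_t^\tau\big(\hat L(s)\otimes e^{A(\tau-s)}B\big)\bar K\eb(s)\dd s .
\end{multline}
Multiply by $\bar C$ and take the norm $\|\cdot\|_t$ in the variable $\tau$. By \eqref{eq:const} and Young's inequality,
\begin{equation}\label{eq:obs}
\sqrt{\mu V(t)}\le\|\bar C\eb\|_t+b\|\bar K\eb\|_t .
\end{equation}
In case (i), apply the Cauchy--Schwarz inequality to the right side of \eqref{eq:obs}. In case (ii), use $\|\bar K\eb\|_t\le q\|\bar C\eb\|_t$. Either way, $\theta V(t)$ is at most the right side of \eqref{eq:energy}, so
\[
V(t+T)\le(1-\theta)V(t)\le e^{-\theta}V(t).
\]
Iterate this bound, and use \eqref{eq:growth} on the last incomplete window. This gives GUEC with $\gamma_2=\theta/(2T)$ and $\gamma_1=e^{\beta T+\theta/2}(\|P\|\|P^{-1}\|)^{1/2}$. \hfill$\blacksquare$

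\subsection{\textsc{Proof of Theorem \ref{thm:critical}}}

At index one, \eqref{eq:energy} need not control $\bar K\eb$. The following lemma uses the symmetry of $\hat L$ instead.

\begin{lemma}\label{lem:skew}
Let $S$ be skew-symmetric, let $(S,C)$ be observable, and let $M(t)$ be symmetric, measurable, and bounded. Suppose that every solution of $\dot z=(S-M(t))z$ satisfies
\begin{equation}\label{eq:diss}
\|z(t+T)\|^2+\|Cz\|_t^2\le\|z(t)\|^2\quad\text{for all }t\ge0 .
\end{equation}
Then this system is uniformly exponentially stable.
\end{lemma}

\begin{IEEEproof}
Let $\Psi(t,s)$ be the transition matrix, which obeys a bound of the form \eqref{eq:growth}. Write $\Psi(t)=\Psi(t,0)$. By \eqref{eq:diss}, $\Psi(t)$ is bounded and $C\Psi\in L^2(0,\infty)$.

(\textbf{Part I.}) We show that $\Psi(t)\to0$. Let $Z=\{\xi:\Psi(t)\xi\to0\}$, let $J$ be the orthogonal projection onto $Z^\perp$, and suppose that $J\ne0$. Consider the projections $\Pi(t)=\Psi(t)J\Psi(t)^{-1}$.

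Fix $s\in[0,T]$. By \eqref{eq:diss}, the matrices $X_k=\Psi^\top(s+kT)\Psi(s+kT)$ decrease to a limit $X\ge0$. By the growth bound, $\Ker(X)=Z$. Hence $JXJ=X$, and $J\le cX\le cX_k$ for some $c>0$. With $\epsilon_k=c\|X_k-X\|\to0$, we obtain
\[
JX_kJ\le X+\|X_k-X\|J\le(1+\epsilon_k)X_k .
\]
These inequalities say that
\[
\|J\Psi(s+kT)^{-1}\|^2\le c,\qquad\|\Pi(s+kT)\|^2\le1+\epsilon_k .
\]
The first one, for $s=0$, and the growth bound show that $J\Psi(t)^{-1}$ is bounded. So $\Pi$ is bounded and $C\Pi\in L^2(0,\infty)$.

In a suitable orthonormal basis a nonzero projection has the form $\left[\begin{smallmatrix}I&E\\0&0\end{smallmatrix}\right]$, so $\|\Pi\|^2=1+\|\Pi-\Pi^\top\|^2$. The second inequality therefore gives $(\Pi-\Pi^\top)(s+kT)\to0$ for each $s$. Next, $\dot\Pi=[S-M,\Pi]$, and adding the transpose of this equation yields
\[
\tfrac{\mathrm d}{\mathrm dt}(\Pi+\Pi^\top)=[S,\Pi+\Pi^\top]-[M,\Pi-\Pi^\top].
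\]
Take a subsequence along which $\Pi(kT)\to\Pi_*$. Along it, variation of constants and dominated convergence give $\Pi(s+kT)\to e^{Ss}\Pi_*e^{-Ss}$ for $s\in[0,T]$. Since $C\Pi\in L^2$, it follows that $Ce^{Ss}\Pi_*=0$ on $[0,T]$. Observability gives $\Pi_*=0$, which contradicts $\operatorname{tr}\Pi_*=\operatorname{tr}J\ge1$.

(\textbf{Part II.}) It suffices to find $k$ such that $\|\Psi(t+kT,t)\|\le\frac12$ for all $t$. If there is none, then by \eqref{eq:diss} there are times $t_k$ with $\|\Psi(t_k+jT,t_k)\|>\frac12$ for all $j\le k$. By the Banach--Alaoglu and Arzel\`a--Ascoli theorems, along a subsequence $M(t_k+\cdot)\to M_*$ weak-$*$ in $L^\infty(0,\infty)$ and $\Psi(t_k+\cdot,t_k)\to\Psi_*$ locally uniformly.

Passing to the limit in the integral equation gives $\Psi_*(t)=I+\int_0^t(S-M_*)\Psi_*$. The matrix $M_*$ is symmetric and bounded, and \eqref{eq:diss} passes to the limit. Part~I then gives $\Psi_*(t)\to0$. This contradicts $\|\Psi_*(jT)\|\ge\frac12$ for all $j$.
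\end{IEEEproof}

To prove (i), make the change of variables $x_i\mapsto P^{1/2}x_i$. It preserves \eqref{eq:are}, \eqref{eq:energy}, and $\sigma(A_0)$, and it reduces the problem to $P=I_n$ and $K=B^\top$. Let $S=\frac12(A-A^\top)$. Then \eqref{eq:are} reads $A_0=S-\frac12Q$. An eigenvector of $S$ in $\Ker(C)$ would be an eigenvector of $A_0$ with an eigenvalue on the imaginary axis. So $(S,C)$ is observable, and hence so is $(\bar S,\bar C)$. System \eqref{eq:err} is $\dot\eb=(\bar S-M(t))\eb$ with the symmetric matrix
\[
M(t)=\hat L(t)\otimes BB^\top-\tfrac12(\bar A+\bar A^\top),
\]
and \eqref{eq:energy} is \eqref{eq:diss}. Lemma~\ref{lem:skew} gives GUEC.

In (ii), the graph is constant and connected, so (c) and (d) hold. The matrix $\hat L$ has eigenvalue $1$ on $\one$ and eigenvalue $\kappa_1/2\le1$ on $\one^\perp$. Thus $2\hat L\ge\kappa_1I_N$, which gives \eqref{eq:index} with $\kappa_2=\kappa_1$. The errors of \eqref{eq:sys} obey $\dot\eb_i=A_0\eb_i$, so GUEC fails. \hfill$\blacksquare$

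\subsection{\textsc{Proof of Proposition \ref{prop:pos}}}

First, $(A,K)$ is observable, as noted in \cite{MQAW}. Indeed, if $Av=\lambda v$ and $Kv=0$, then \eqref{eq:are} gives $2\Re\lambda\,v^HPv+\|Cv\|^2=0$. By (a), $Cv=0$, and so $v=0$.

For $\xi\ne0$, the analytic function $f_\xi(s)=\|Ke^{As}\xi\|^2$ therefore has finitely many zeros in $[0,T]$. So the continuous functions $g_k(\xi)=\int_0^Te^{-kf_\xi(s)}\dd s$ decrease to $0$ on the unit sphere. By Dini's theorem, $w^*g_k\le\delta/2$ there for some $k$. If $\|\xi\|=1$, $0\le w\le w^*$, and $\int_0^Tw\ge\delta$, then
\begin{equation}\label{eq:edge}
\int_0^Twf_\xi\ge\frac1k\int_0^Tw\,(1-e^{-kf_\xi})\ge\frac\delta{2k}.
\end{equation}

Let $\xi_1,\dots,\xi_N$ be the blocks of $\eb(t)$, and let $\xi_0$ be their mean. Let $\mathcal T$ be a spanning tree of pairs with $\int_t^{t+T}w_{ij}\ge\delta$. Put $D(\tau)=\hat L(\tau)^{1/2}\otimes K$ and $z(\tau)=e^{\bar A(\tau-t)}\eb(t)$. By observability and \eqref{eq:edge}, there is $c>0$, independent of $t$ and $\eb$, such that
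\begin{align*}
\|Dz\|_t^2&=N\int_0^Tf_{\xi_0}+\sum_{i<j}\int_0^Tw_{ij}(t+\cdot)f_{\xi_i-\xi_j}\\
&\ge c\Big(\|\xi_0\|^2+\sum_{\{i,j\}\in\mathcal T}\|\xi_i-\xi_j\|^2\Big)\ge\frac c{N^2}\|\eb(t)\|^2 .
\end{align*}
The last step holds because each block has norm at most $\|\xi_0\|+\sum_{\mathcal T}\|\xi_i-\xi_j\|$. Multiplying \eqref{eq:voc} by $D(\tau)$ and using Young's inequality gives
\[
\|Dz\|_t\le\Big(1+\ell\int_0^T\|Ke^{As}B\|\dd s\Big)\|D\eb\|_t .
\]
Since $\|D\eb\|_t^2=\eb^\top(t)F_2(t)\eb(t)$, we get $F_2(t)\ge aI$ with $a>0$ independent of $t$. Finally, $F_4(t)$ is bounded by \eqref{eq:growth}, so \eqref{eq:index} holds for some $\kappa_2>0$. \hfill$\blacksquare$

\section{Examples}\label{sec:examples}

\begin{example}\label{ex:counter}
This example shows that the case in Theorem~\ref{thm:critical}(ii) occurs under all the hypotheses of \cite[Thm.~4]{MQAW}. Let $\kappa_1=2$ and
\[
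A=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad
B=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad
Q=\begin{bmatrix}2&0\\0&0\end{bmatrix}.
\]
Then $\sigma(A)=\{0,2\}$, $B$ is invertible, $(A,Q^{1/2})$ is observable, and $P=I_2$ solves \eqref{eq:are}. Take $N=2$ and $w_{12}\equiv\frac12$. Then $\hat L=I_2$ and $F_2=F_4$, so \eqref{eq:index} holds with $\kappa_2=2=\kappa_1$, and (a)--(d) hold.

However, $A_0=A-BB^\top=\mathrm{diag}\{-1,0\}$. Hence $x_1=-x_2=[0,1]^\top$ is an equilibrium of \eqref{eq:sys}, and the agents never agree. The step of \cite{MQAW} that fails is in Part~IV, where a strict decrease of $V$ is inferred from $\kappa_2\ge\kappa_1$.
\end{example}

\begin{example}
This example applies Theorem~\ref{thm:main} to unstable agents on a network that violates (d). Let $n=1$, $N=2$, $A=\frac18$, $B=P=T=1$, $Q=\frac14$, and $\kappa_1=\frac12$. On $[k,k+1)$, let $w_{12}$ alternate between $1$ and $0$ on intervals of length $\frac1{2(k+1)}$, starting with $1$. The shifts $w_{12}(k+\cdot)$ tend weakly to $\frac12$ in $L^1(0,1)$ but stay at distance $\frac12$ from it, so (d) fails.

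The modes $[1,1]^\top$ and $[1,-1]^\top$ decouple, and $F_2=F_4$ on the first. On the second, $\dot\phi=(\frac18-2w_{12})\phi$ with $\phi(t)=1$, so $F_4\le e^{1/4}<2$. Since $\int_t^{t+1}w_{12}\ge\frac14$,
\[
2F_2-\tfrac14F_4=1-\phi(t+1)^2\ge1-e^{-3/4}>\tfrac12>\tfrac14F_4 .
\]
Thus \eqref{eq:index} holds with $\kappa_2=\frac12=\kappa_1$, and Theorem~\ref{thm:main}(ii) gives GUEC.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For Riccati feedback over undirected networks with bounded measurable weights, an index above one makes the quadratic Lyapunov function contract by an explicit factor on every window. The observability Gramian of a single uncoupled agent suffices to show this. The same argument works at index one when $\Ker(Q)\subset\Ker(K)$. For general $Q$, the criterion at index one holds if $A-\frac{\kappa_1}2BK$ is Hurwitz, and this hypothesis cannot be dropped. Precompactness is not needed in any of these cases. We have not addressed the question, raised in \cite{MQAW}, of how to choose a design that attains index one on a given network.

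\end{document}
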